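# Learning Causal Lag Models from Aggregated Data: Generic Identification and Minimax Rates under Incommensurate Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

A target may respond to its features with delays much shorter than the windows over which the data are averaged. We ask whether this continuous-time response can be learned when each series has its own fixed aggregation period and neither the response nor the feature spectrum has a parametric form. We assume causal, exponentially decaying lag kernels of finite onset order, and a continuous, nonsingular feature spectrum that is regular at infinity. No band limit is imposed.

If the periods are pairwise incommensurate, each such response is globally identified for almost every feature spectrum, in the sense of an arbitrarily small random perturbation. For Gaussian models in a smoothness class, and almost all periods, we determine the minimax generalisation error up to constants near every model in an open dense set. The rate is the same as if the feature spectrum were known. Conversely, if even one pair of periods is commensurate, no estimator is uniformly consistent on any nonempty open subset of the class.

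## I Introduction

Economic, environmental and clinical series are usually released as averages, and different sources use different reporting periods. Bhowmik, Ghosh and Koyejo [1] showed how to fit the instantaneous model $y(t)=x(t)^\top\beta+\epsilon(t)$ to such data in the frequency domain. Their guarantee contains an aliasing term, which is small when the signals vary slowly compared with the longest window.

Responses are rarely instantaneous. Once lags are allowed, $\beta$ becomes a function $B(\omega)$ of frequency, and point-level prediction requires its values above every Nyquist frequency in the data. This is the temporal aggregation problem of Sims [2] and Geweke [3]. They showed that the regression between the aggregates mixes the true lags with the unknown feature spectrum, and mixes the lags of different features with one another. Geweke's identification conditions concern the limit in which the windows shrink.

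We show that fixed windows of any length can suffice, because their periods differ. Under the assumptions of Section III, our contributions are the following.

1. With pairwise incommensurate periods and any number of correlated features, the whole lag response is generically identified (Theorem 1).
2. For one feature and a response without real zeros, we determine exactly when "generically" can be replaced by "always" (Theorem 2).
3. For Gaussian models and almost all periods, we find the local minimax rate on an open dense set of models. Not knowing the feature spectrum costs only a constant factor (Theorem 3).
4. One commensurate pair of periods rules out uniform consistency on every nonempty open set of these models (Theorem 4).

**Related work.** Identification from data at fixed rates has mainly been studied for parametric dynamics [4–8]. Nonparametric results beyond the Nyquist frequency use random sampling times [9], or an input chosen by the experimenter [10, 11]. Here the windows are periodic and the input is itself seen only through averages. That two coarse grids give cross-correlations at a fine set of lags is the principle of coprime sensing [10, 12]. Diophantine approximation enters a different boxcar problem in [13].

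The closest ideas come from dynamic errors-in-variables models. Anderson [14] and Green and Anderson [15] showed that causality confines the systems compatible with noisy input and output spectra to a finite-dimensional family, in general with more than one member. Lemma 3 is a version of that phenomenon, proved here in the form we need. We then show that the aliased feature spectra generically select one member of the family, and do so stably. The covering argument in Lemma 4 follows the method of [16].

## II Frequency Domain Formulation

Let $x(t)\in\mathbb R^d$ and $\epsilon(t)\in\mathbb R$ be centred, weakly stationary, and uncorrelated with each other at all lags. The target is

$$y(t)=\int_{[0,\infty)}b(d\tau)\,x(t-\tau)+\epsilon(t),\qquad B(\omega)=\int e^{-\iota\omega\tau}\,b(d\tau),$$

where $b$ is a row of $d$ finite real measures and $\iota=\sqrt{-1}$. The instantaneous model is the case of an atom at zero.

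Put $z_0=y$ and $z_i=x_i$. Covariances and spectral densities are related by

$$\rho_{ij}(\tau)=E[z_i(t+\tau)z_j(t)]=\frac1{2\pi}\int e^{\iota\omega\tau}P_{ij}(\omega)\,d\omega .$$

Write $F=(P_{ij})_{i,j\ge1}$ for the feature spectrum and $P_\epsilon$ for the noise spectrum. Then $P_{0j}=(BF)_j$ and $P_{00}=BFB^*+P_\epsilon$. If $L(B')$ is the mean squared error in predicting $y(t)$ from $x$ with the filter $B'$, the excess generalisation error is

$$L(B')-L(B)=\frac1{2\pi}\int (B'-B)F(B'-B)^*\,d\omega. \tag{1}$$

We observe $\bar z_i[k]$, the average of $z_i$ over the window of length $T_i$ centred at $t_{ik}=o_i+kT_i$. The periods $T_i$ and offsets $o_i$ are known, and the offsets are arbitrary. Let $u_i$ be the uniform density on $[-T_i/2,T_i/2]$. Its transform is $U_i(\omega)=\sin(\omega T_i/2)/(\omega T_i/2)$, and

$$E\,\bar z_i[k]\bar z_j[l]=\bar\rho_{ij}(t_{ik}-t_{jl}),\qquad \bar\rho_{ij}=\rho_{ij}*u_i*u_j. \tag{2}$$

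With $\omega_i=2\pi/T_i$, define the aliasing operator

$$\mathcal A_if(\omega)=\sum_{l\in\mathbb Z}(U_i^2f)(\omega+l\omega_i).$$

Up to a constant factor, the autocovariances of $\bar z_i$ are the Fourier coefficients of $\mathcal A_iP_{ii}$.

Two pairs $(B,F)$ and $(B',F')$ are *equivalent* if, for some choice of their noise spectra, all the moments (2) agree. The periods are *pairwise incommensurate* if $T_i/T_j$ is irrational for all $0\le i<j\le d$.

## III Main Results

### IIIa Identification

Let $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification. We call $(B,F)$ *admissible* if the following hold.

**(A1)** For each $i$, either $B_i\equiv0$, or $(1+\iota\omega)^{\gamma_i}B_i=\beta_i+\hat a_i$. Here $\gamma_i\ge0$ is an integer, called the onset order, and $\beta_i\ne0$ is real. The function $a_i$ is real, supported on $[0,\infty)$, and satisfies $\int e^{\kappa\tau}|a_i|<\infty$ for some $\kappa>0$.

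**(A2)** $F=\phi\,\Lambda G\Lambda^*$. Here $\phi>0$ is a bounded continuous scalar function, $\Lambda=\operatorname{diag}((1+\iota\omega)^{-\nu_i})$ with integers $\nu_i\ge1$, and $G$ is continuous and positive definite on $\bar{\mathbb R}$.

Onset order $0$ means that there is an instantaneous effect. Onset order $1$ means a lag density that starts from a nonzero value. None of the quantities in (A1) and (A2) is assumed known.

To express genericity, fix any $c_k>0$ with $\sum_k c_k<1$. Take independent $\xi_k$ uniform on $[-1,1]$ and set

$$m(\omega)=1+\sum_{k\ge1}c_k\xi_k e^{-k\omega^2}. \tag{3}$$

The $c_k$ can be as small as desired.

**Theorem 1.** *Let the periods be pairwise incommensurate and let $(B,F)$ be admissible. With probability one, every admissible pair $(B',F')$ equivalent to $(B,mF)$ has $B'=B$. Moreover $F'=mF$, except possibly in the diagonal entries of features with $B_i\equiv0$.*

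The perturbation cannot be dropped in general.

**Theorem 2.** *Let $d=1$ and let $T_0/T_1$ be irrational. Suppose $B$ satisfies (A1) with onset order $\gamma$, has no real zeros, and has $k$ zeros in the open lower half-plane, counted with multiplicity. Then $B$ is identified among admissible pairs for every admissible $F$ if and only if*

$$k+\lfloor\gamma/2\rfloor\le1 .$$

### IIIb Generalisation Error

Fix integers $s\ge1$, $\nu\ge1$ and $0\le\gamma\le\nu$, and a constant $A>1$. For a real constant $c$ and a real function $a$, put

$$\|c+\hat a\|_*=\max\Big\{|c|,\ \max_{0\le r\le s}\operatorname*{ess\,sup}_{\tau\ne0}e^{|\tau|/A}|a^{(r)}(\tau)|\Big\}.$$

The weak derivatives are taken separately on the two half-lines, so jumps and kinks at lag zero are allowed. Let $\Theta$ be the set of models $\theta=(H,G)$ with

$$B=(1+\iota\omega)^{-\gamma}H,\qquad F=(1+\omega^2)^{-\nu}G,$$

where $H$ is causal, $G$ is Hermitian, and

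$$\|H_i\|_*\le A,\qquad \|G_{ij}\|_*\le A,\qquad |H_i(\infty)|\ge 1/A,\qquad G\succeq I/A\ \text{ on }\bar{\mathbb R}. \tag{4}$$

These models are admissible. We give $\Theta$ the uniform distance on $(H,G)$, in which it is compact by the Arzelà–Ascoli theorem. For large $A$, the case $\nu=1$ includes any given Ornstein–Uhlenbeck features with nondegenerate driving noise.

In Theorems 3 and 4, $(x,\epsilon)$ is Gaussian and the noise spectrum is unknown, with $P_\epsilon\le A/(1+\omega^2)$. We observe the averages whose windows lie in $[0,n]$. For $\mathcal V\subset\Theta$, let

$$R_n(\mathcal V)=\inf_{\hat B}\ \sup_{\theta\in\mathcal V,\ P_\epsilon}E\big[L(\hat B)-L(B)\big].$$

We need a quantitative form of incommensurability.

**(D)** For all $i\ne j$, the first $N$ multiples of $T_j/T_i$ modulo one have discrepancy $O(N^{-2/3})$.

An irrational of type one gives discrepancy $O(N^{-1+\eta})$ for every $\eta>0$ [17, Ch. 2, §3]. Hence (D) holds for almost all periods, and whenever all the ratios are algebraic irrationals.

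**Theorem 3.** *Assume (D), and put*

$$\sigma=s+\nu+\gamma,\qquad r_n=n^{-2\sigma/(2\sigma+2\nu+5)}.$$

*(a) There are an open dense set $\mathcal O\subset\Theta$ and a single sequence of estimators $\hat B_n$ such that, for every compact $\mathcal C\subset\mathcal O$,*

$$\sup_{\theta\in\mathcal C,\ P_\epsilon}E\big[L(\hat B_n)-L(B)\big]=O(r_n).$$

*(b) For every nonempty open $\mathcal V\subset\Theta$ there is $c>0$ with $R_n(\mathcal V)\ge c\,r_n$ for large $n$. This holds even if the estimator is given $F$.*

Thus $R_n(\mathcal V)\asymp r_n$ for every sufficiently small neighbourhood $\mathcal V$ of a model in $\mathcal O$. The estimator does not need to know the neighbourhood.

**Theorem 4.** *Suppose $T_i/T_j$ is rational for some $0\le i<j\le d$. Then every nonempty open $\mathcal V\subset\Theta$ contains two models with different $B$ whose aggregates have the same law, for suitable permitted noise spectra. In particular, $\inf_nR_n(\mathcal V)>0$.*

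## IV Proofs of Main Results

We use the following conventions.

(i). $\mathcal H$ is the real Hilbert space of Fourier transforms of real, row-valued $L^2$ functions supported on $[0,\infty)$. Unlabelled function norms are $L^2$ norms.

(ii). Let $d\mu=d\omega/(1+\omega^2)$. Since $U_i^2\le C/(1+\omega^2)$, the operator $\mathcal A_i$ is bounded from $L^1(\mu)$, and hence from $L^2(\mathbb R)$, to $L^1(0,\omega_i)$. We write $\|\cdot\|_1$ for the last norm.

(iii). A subset of $L^1(\mu)$ is *thin* if it is a countable union of pieces, each of which can be covered by $O(\eta^{-r})$ balls of radius $\eta$ as $\eta\to0$. The finite exponent $r$ may depend on the piece. Finite-dimensional subspaces are thin.

(iv). A model in $\Theta$ is *strict* if all inequalities in (4) are strict. Strict models are dense, as one sees by taking convex combinations with $(\operatorname{sign}H(\infty),I)$.

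We begin with four lemmas.

**Lemma 1.** *For pairwise incommensurate periods, $(B,F)$ and $(B',F')$ are equivalent if and only if*

$$B'F'=BF,\qquad F'-F=\operatorname{diag}(D_1,\dots,D_d), \tag{5}$$

*and $\mathcal A_iD_i=0$ for every $i$.*

*Proof.* For $i\ne j$ the lags in (2) are dense, and $\bar\rho_{ij}$ is continuous. The moments therefore determine $U_iU_jP_{ij}$, and so $P_{ij}$ almost everywhere. For $i=j$ they determine exactly $\mathcal A_iP_{ii}$. The two spectra of $y$ can always be matched, by taking $P_\epsilon=B'F'B'^*$ and $P'_\epsilon=BFB^*$. ∎

The next lemma is the standard a priori estimate for a Riemann–Hilbert problem with continuous coefficients. It is where causality enters.

**Lemma 2.** *Let $G$ and $\Xi$ be continuous $d\times d$ matrix functions on $\bar{\mathbb R}$, with $G$ everywhere invertible. There are a constant $C$ and a finite-rank orthogonal projection $\Pi$ on $\mathcal H$ such that*

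$$\|v\|\le C\big(\|\overline{vG'}-vG'\Xi'\|+\|\Pi v\|\big),\qquad v\in\mathcal H, \tag{6}$$

*for all $G'$ and $\Xi'$ in sufficiently small uniform balls about $G$ and $\Xi$.*

*Proof.* It suffices to treat $(G',\Xi')=(G,\Xi)$, since a small perturbation can be absorbed into the left side. Suppose (6) fails for every $C$ and $\Pi$. Using projections that increase to the identity, we find unit vectors $v_n\rightharpoonup0$ such that $w_n=v_nG$ satisfies $\|\bar w_n-w_n\Xi\|\to0$.

Let $Q_+$ and $Q_-$ project onto transforms of functions supported on positive and negative times. For $g$ continuous on $\bar{\mathbb R}$, the operator $Q_-\,g\,Q_+$ is compact. Indeed, it has finite rank when $g$ is a Laurent polynomial in $(1-\iota\omega)/(1+\iota\omega)$, and these polynomials are uniformly dense.

Hence $Q_-w_n\to0$ and $Q_-(w_n\Xi)\to0$. The second limit gives $\|Q_+w_n\|=\|Q_-\bar w_n\|\to0$. So $w_n\to0$, which contradicts the invertibility of $G$. ∎

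**Lemma 3.** *Fix an admissible $(B,F)$ and an index $i$. As $(B',F')$ ranges over the admissible solutions of (5) with $B'_i\not\equiv0$, the functions $D_i$ form a thin set.*

*Proof.* For each solution choose a representation $F'=\phi'\Lambda G'\Lambda^*$. Let $\Xi'$ be diagonal with entries

$$\Xi'_j=\overline{B'_j\Lambda_j}\big/(B'_j\Lambda_j),$$

taking $\Xi'_j=1$ if $B_j'\equiv0$. By (A1), a nonzero $B'_j$ is analytic near the real line and has finitely many real zeros. At such a zero $\omega_0$, the real factor $(\omega-\omega_0)^l$ cancels from the ratio. At both ends of the line the ratio tends to $(-1)^{\gamma'_j+\nu_j}$. Thus $\Xi'$ is continuous on $\bar{\mathbb R}$.

The real zeros of $B'_i$ have finite order, and $|B_i'|\asymp|\omega|^{-\gamma'_i}$ at infinity. So for some integer $M\ge1$,

$$|B'|,\ |F'|,\ \phi'\le M,\qquad \mu\{|B'_i|<\eta\}\le M\eta^{1/M}\quad\text{for all }\eta>0. \tag{7}$$

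The space of continuous matrix functions on $\bar{\mathbb R}$ is separable. We can therefore split the solutions into countably many pieces such that, on each piece, $\Lambda$ and $M$ are fixed and $(G',\Xi')$ lies in one pair of balls from Lemma 2.

Take $(B^1,F^1)$ and $(B^2,F^2)$ in one piece. Put $v=(B^1-B^2)\Lambda\in\mathcal H$ and $E=F^2-F^1$, which is real and diagonal. By (5), $(B^1-B^2)F^1=B^2E$, that is,

$$\phi^1\,(vG^1)_j\,\bar\Lambda_j=B^2_jE_j\qquad\text{for all }j. \tag{8}$$

So $(vG^1)_j$ is a real multiple of $B_j^2\Lambda_j$, which gives $\overline{vG^1}=vG^1\Xi^2$. Lemma 2 yields $\|v\|\le C\|\Pi v\|$.

Now use (8) where $|B^2_i|\ge\eta$, and (7) elsewhere:

$$\|E_i\|_{L^1(\mu)}\le C\|v\|/\eta+2M^2\eta^{1/M}.$$

Taking $\eta=\|v\|^{1/2}$ shows that, on this piece, $D_i$ is a Hölder function of $\Pi(B'\Lambda)$. That vector ranges over a bounded subset of a finite-dimensional space, and the covering bound follows. ∎

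**Lemma 4.** *Let $\mathcal D$ be a thin set of real even functions. With probability one, $\mathcal A_i(mD)\ne0$ for all nonzero $D\in\mathcal D$ simultaneously.*

*Proof.* We may assume that $\mathcal D$ is one piece, with exponent $r$. Fix a nonzero $D_0\in\mathcal D$. Choose a compact interval $I$ containing no multiple of $\omega_i/2$ on which $D_0$ is not almost everywhere zero.

If $\psi$ is even, continuous and supported in $I\cup(-I)$, then $\mathcal A_i(\psi D_0)=U_i^2\psi D_0$ on $I$, where $U_i\ne0$. So the map $\psi\mapsto\mathcal A_i(\psi D_0)$ has infinite rank. By the Stone–Weierstrass theorem, the functions $e^{-k\omega^2}$ span a dense subspace of the even continuous functions vanishing at infinity. Hence there is a set $J$ of $N>r$ indices for which the functions $\mathcal A_i(e^{-k\omega^2}D_0)$, $k\in J$, are linearly independent. For all $D$ in a neighbourhood $\mathcal W$ of $D_0$ in $\mathcal D$, we then have

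$$\Big\|\sum_{k\in J}t_kc_k\,\mathcal A_i(e^{-k\omega^2}D)\Big\|_1\ge c|t|,\qquad t\in\mathbb R^J .$$

Condition on the $\xi_k$ with $k\notin J$. For fixed $D\in\mathcal W$, the event $\|\mathcal A_i(mD)\|_1\le C\eta$ confines $(\xi_k)_{k\in J}$ to a set of diameter $O(\eta)$. Its probability is therefore $O(\eta^N)$, uniformly in $D$.

Cover $\mathcal W$ by $O(\eta^{-r})$ balls of radius $\eta$ centred in $\mathcal W$. Since $|m|\le2$, a zero of $D\mapsto\mathcal A_i(mD)$ in $\mathcal W$ forces the above event at one of the centres. The outer probability of a zero is thus $O(\eta^{N-r})$, and letting $\eta\to0$ shows that it vanishes. Countably many sets $\mathcal W$ cover $\mathcal D\setminus\{0\}$. ∎

### IVa Proof of Theorem 1

Apply Lemma 4 to the $d$ thin sets that Lemma 3 associates with $(B,F)$. These sets do not depend on $m$. Work on the resulting event of probability one, and let $(B',F')$ be admissible and equivalent to $(B,mF)$.

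Since $m$ is scalar, Lemma 1 shows that $(B',F'/m)$ is an admissible solution of (5) for $(B,F)$. It also shows that $D=F'/m-F$ satisfies $\mathcal A_i(mD_i)=0$. Hence $D_i=0$ whenever $B'_i\not\equiv0$, and so

$$(B-B')F=B'D=0 .$$

As $F$ is invertible, $B'=B$. Consequently $D_i=0$ whenever $B_i\not\equiv0$. ∎

### IVb Proof of Theorem 2

Let $\zeta_1,\dots,\zeta_k$ be the zeros of $B$ in the lower half-plane, and put $p(\omega)=\prod_l(\omega-\zeta_l)(\omega-\bar\zeta_l)$. The zeros are symmetric under $\zeta\mapsto-\bar\zeta$, so $p$ is even. It is positive on $\mathbb R$.

*Sufficiency.* Let $(B',F')$ be admissible and equivalent to $(B,F)$. The function $q=pB'/B$ is holomorphic on the closed lower half-plane, where it is $O((1+|\omega|)^{2k+\gamma})$. On $\mathbb R$ it equals $pF/F'$, which is real and even. By reflection and Liouville's theorem, $q$ is an even polynomial of degree at most $2k+2\lfloor\gamma/2\rfloor\le2$. Thus

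$$F-F'=(\alpha_0+\alpha_1\omega^2)F'/p$$

for real constants $\alpha_0,\alpha_1$.

The continuous function $\mathcal A_1(F-F')$ vanishes identically. At $\omega=0$ only the term $l=0$ survives, because $U_1(l\omega_1)=0$ for $l\ne0$. This gives $\alpha_0=0$. Then $F-F'$ has constant sign, which forces $\alpha_1=0$. So $F'=F$ and $B'=B$.

*Necessity.* Suppose $k+\lfloor\gamma/2\rfloor\ge2$. Take a real even $h\in C_c^\infty(-T_1,T_1)$ with $\hat h>0$, for example a Gaussian times the autocorrelation of a narrow bump. Choose $\alpha$ so that $\int(\omega^2-\alpha)\hat h=0$. Then $g=-h''-\alpha h$ vanishes on $T_1\mathbb Z$, and Poisson summation gives

$$\mathcal A_1(\omega^2\hat g)=4T_1^{-2}\sin^2(\omega T_1/2)\sum_l\hat g(\omega+l\omega_1)=0. \tag{9}$$

For small $\eta>0$ the polynomial $q=p+\eta\,\omega^2(\omega^2-\alpha)$ is positive on $\mathbb R$. Set

$$F=q\hat h,\qquad F'=p\hat h,\qquad B'=qB/p .$$

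Both spectra satisfy (A2).

The function $B'$ satisfies (A1). Indeed, $\deg q-\deg p\le\gamma$, and the lower zeros of $p$ cancel those of $B$. Division by such a zero preserves causality and exponential decay: if $\beta+\hat a$ vanishes at $\zeta$, its quotient by $\iota(\omega-\zeta)$ is the transform of $-\int_\tau^\infty e^{\iota\zeta(\tau-t)}a(t)\,dt$, $\tau\ge0$.

Finally, $B'F'=BF$ and $F-F'=\eta\,\omega^2\hat g$. By (9) and Lemma 1 the two pairs are equivalent, although $B'\ne B$. ∎

### IVc Proof of Theorem 3

Put $\lambda=(1+\iota\omega)^{-\nu}$. By (1), the excess error is comparable to $\|(B'-B)\lambda\|^2$, uniformly over $\Theta$. We collect the quantities that the data determine in

$$\Phi(\theta)=\Big(BF/\lambda,\ \ \big((1+\iota\omega)^{\nu-\gamma}F_{ij}\big)_{i\ne j},\ \ (\mathcal A_iF_{ii})_i\Big).$$

Its norm is the sum of the $L^2(\mathbb R)$ norms of the first two groups and the $L^1(0,\omega_i)$ norms of the third. The map $\Phi$ is continuous on $\Theta$.

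We first show that $B$ is generically a Lipschitz function of $\Phi$. We then estimate $\Phi$.

**Lemma 5.** *For pairwise incommensurate periods there is an open dense set $\mathcal O\subset\Theta$ with the following property. For each compact $\mathcal C\subset\mathcal O$ there is $C$ such that*

$$\|(B'-B)\lambda\|\le C\|\Phi(\theta')-\Phi(\theta)\|,\qquad\theta\in\mathcal C,\ \theta'\in\Theta. \tag{10}$$

*Proof.* Call $\theta$ *nondegenerate* if three conditions hold.

- (N1) No $H_i$ has a real zero.
- (N2) No other point of $\Theta$ has the same value of $\Phi$.
- (N3) If $v\in\mathcal H$ and a real diagonal function $D$ satisfy $vG\bar\lambda+BD=0$ and $\mathcal A_iD_i=0$ for all $i$, then $v=0$.

Under (N1) we have $|B_i/\bar\lambda|\ge c$, because $\gamma\le\nu$. So any $D$ solving the first equation in (N3) lies in $L^2$. It is also even.

*Nondegenerate models are dense.* Start from a strict model and add $\alpha+\alpha'/(1+\iota\omega)$ to $H_i$, with $\alpha,\alpha'$ real. The pairs $(\alpha,\alpha')$ that produce a zero at some $\omega\ne0$ lie on a smooth curve parametrised by $\omega$. Those that produce a zero at $\omega=0$ lie on a line. So an arbitrarily small change gives a strict model satisfying (N1).

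Now replace $G$ by $mG$. Each $\|e^{-k\omega^2}G_{ij}\|_*$ is finite. For small enough $c_k$, the new model therefore lies in $\Theta$ and is as close to the old one as we wish. By Lemma 1 and Theorem 1, it satisfies (N2) almost surely.

For (N3), let $\Xi$ be diagonal with entries $\overline{B_i\lambda}/(B_i\lambda)$. Any solution of $vG\bar\lambda+BD=0$ with $D$ real and diagonal has $\overline{vG}=vG\Xi$. By Lemma 2, these solutions form a finite-dimensional space. The solutions for $mG$ are exactly the corresponding pairs $(v,mD)$. By Lemma 4, almost surely the conditions $\mathcal A_i(mD_i)=0$ force $D=0$, and hence $v=0$.

*Inequality (10) holds near each nondegenerate $\theta$.* Otherwise there are $\theta_n\to\theta$ and $\theta'_n\in\Theta$ with

$$t_n=\|(B'_n-B_n)\lambda\|>n\,\|\Phi(\theta'_n)-\Phi(\theta_n)\|.$$

The $t_n$ are bounded, so compactness and (N2) give $\theta'_n\to\theta$.

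Let $v_n=(B_n'-B_n)\lambda/t_n$, a unit vector in $\mathcal H$. Let $D_n$ be the diagonal part of $(F'_n-F_n)/t_n$. Divide the identity

$$B'_nF'_n-B_nF_n=(B'_n-B_n)F'_n+B_n(F'_n-F_n)$$

by $t_n\bar\lambda$. The left side and the off-diagonal terms are controlled by $\Phi$, so

$$\|v_nG'_n+B_nD_n/\bar\lambda\|\to0,\qquad\|\mathcal A_iD_{n,i}\|_1\to0 .$$

By (N1), $B_{n,i}/B_i\to1$ uniformly. It follows that $D_n$ is bounded in $L^2$ and that

$$\|v_nG+BD_n/\bar\lambda\|\to0. \tag{11}$$

Pass to a subsequence along which $(v_n,D_n)$ converges weakly. The limit solves the equations in (N3), so $v_n\rightharpoonup0$. Since $D_n$ is real, (11) also gives $\|\overline{v_nG}-v_nG\Xi\|\to0$. Lemma 2 now yields $\|v_n\|\to0$, a contradiction.

Let $\mathcal O$ be the union of the open neighbourhoods just obtained. Finitely many of them cover $\mathcal C$. ∎

The statistical arguments use two facts.

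First, Koksma's inequality bounds the error of an average by the variation of the integrand times the discrepancy [17, Ch. 2, §5]. Apply it to the $T_i$-periodisation of an integrable function $g$ with finite total variation $V(g)$. Under (D), for $i\ne j$ and any set $J$ of $N$ consecutive integers,

$$\Big|\frac{T_i}{N}\sum_{l\in J}\sum_{k\in\mathbb Z}g(t_{ik}-t_{jl})-\int g\Big|\le CN^{-2/3}V(g). \tag{12}$$

Second, the joint spectrum of $(y,x)$ is uniformly bounded. By Plancherel's theorem, the covariance matrix $\Sigma$ of the data vector $Z$ has operator norm at most $C$. Since $Z$ is Gaussian, every matrix $W$ satisfies

$$\operatorname{Var}(Z^\top WZ)\le C\|W\|_{\rm F}^2. \tag{13}$$

**Lemma 6.** *Under (D) there is a statistic $\hat\Phi_n$ with $E\|\hat\Phi_n-\Phi(\theta)\|^2\le Cr_n$ for large $n$, uniformly over $\Theta$ and the permitted noise spectra.*

*Proof.* Fix $i<j$ and write $\rho=\rho_{ij}$. Put $p=\nu$ if $i=0$, and $p=\nu-\gamma$ otherwise. Let $S=\sigma+p$. By Plancherel's theorem, estimating the corresponding component of $\Phi$ reduces to estimating $\rho^{(r)}$ in $L^2(\mathbb R)$ for $0\le r\le p$.

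*Smoothness.* On each half-line, $\rho$ and its first $S$ derivatives are bounded by $Ce^{-\kappa|\tau|}$, with $\kappa=1/(2A)$. To see this, use $(a*g)'=a'*g+[a]g$, where $a'$ is the piecewise derivative and $[a]$ is the jump at zero. This shows that the entries of $HG$ keep $s$ piecewise derivatives in the time domain. Each factor $(1\pm\iota\omega)^{-1}$ then adds one.

Let $\nabla_ig(\tau)=g(\tau+T_i/2)-g(\tau-T_i/2)$. Then $T_iT_j\bar\rho''=\nabla_i\nabla_j\rho$. So $\bar\rho$ has $S+2$ derivatives with the same decay, away from the four points $(\pm T_i\pm T_j)/2$. Telescoping gives

$$\rho^{(r)}(\tau)=T_iT_j\sum_{k,l\ge0}\bar\rho^{(r+2)}\Big(\tau+\operatorname{sign}(\tau)\big[(k+\tfrac12)T_i+(l+\tfrac12)T_j\big]\Big). \tag{14}$$

*Estimating $\bar\rho$.* Partition $\mathbb R$ into intervals $I_q$ whose lengths are bounded above and below, and whose endpoints include those four points. Put

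$$M_q=\sup_{\tau\in I_q}e^{-\kappa|\tau|},\qquad K_q=\big\lfloor(nM_q^2)^{1/(2S+5)}\big\rfloor .$$

If $K_q=0$, estimate $\bar\rho$ by zero on $I_q$. Otherwise split $I_q$ into $K_q$ equal cells, and on each cell take the orthonormal Legendre polynomials $f$ of degree at most $S+1$. With $J=\{l:t_{jl}\in[n/4,3n/4]\}$, estimate $\int f\bar\rho$ by

$$\frac{T_i}{|J|}\sum_{l\in J}\sum_k\bar z_i[k]\,\bar z_j[l]\,f(t_{ik}-t_{jl}).$$

Only lags of size $O(\log n)$ occur, so all these averages are observed for large $n$.

We have $V(f\bar\rho)\le CK_q^{1/2}$ and $V(f^2)\le CK_q$. Also $K_q\le n^{1/11}$, since $S\ge3$. By (12), the squared bias is at most $CK_qn^{-4/3}\le C/n$. By (13), and (12) applied to $f^2$, the variance is at most $C/n$.

Differentiate the fitted polynomials $r+2$ times on each cell. Polynomial approximation and rescaling bound the mean integrated squared error on $I_q$ by

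$$C\big(K_q^{2r+5}/n+M_q^2K_q^{-2(S-r)}\big)\le C\,(nM_q^2)^{\vartheta}/n,\qquad\vartheta=\frac{2r+5}{2S+5}.$$

The final bound also holds when $K_q=0$, because then the error is at most $CM_q^2$ and $nM_q^2<1$.

*Estimating $\Phi$.* These errors decay exponentially in the distance of $I_q$ from zero. Substitute the estimates into (14) and apply Minkowski's inequality. The mean integrated squared error for $\rho^{(r)}$ is at most

$$Cn^{\vartheta-1}=Cn^{-2(S-r)/(2S+5)}\le Cr_n .$$

Finally, the Fourier coefficients of $\mathcal A_iF_{ii}$ decay exponentially. Estimate those of order up to $C\log n$ by sample autocovariances, and the rest by zero. By (13), the mean squared error is $O(\log n/n)$, which is $O(r_n)$. ∎

**Proof of (a).** Choose a finite subset of $\Theta$ whose image is a $1/n$-net of the compact set $\Phi(\Theta)$. Let $\hat\theta_n$ minimise $\|\Phi(\cdot)-\hat\Phi_n\|$ over this subset. Then

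$$\|\Phi(\hat\theta_n)-\Phi(\theta)\|\le2\|\hat\Phi_n-\Phi(\theta)\|+1/n .$$

Lemmas 5 and 6 give the claim.

**Proof of (b).** Fix a strict $(H,G)\in\mathcal V$. Put $S=\sigma+\nu$ and $K=\lceil n^{1/(2S+5)}\rceil$. Take a nonzero real $\chi\in C_c^\infty(0,1)$, and let

$$\psi=\chi^{(2\nu+\gamma+2)},\qquad\psi_k(\tau)=\psi(K\tau-k),\quad0\le k<K .$$

For $\zeta\in\{0,1\}^K$, define $H^\zeta$ by adding $\eta K^{-s}\sum_k\zeta_k\hat\psi_k$ to $H_1$. Keep $G$ fixed, and take

$$P_\epsilon^\zeta=\frac{A}{2(1+\omega^2)}+BFB^*-B^\zeta F(B^{\zeta})^*. \tag{15}$$

For a small fixed $\eta>0$, all these models lie in $\mathcal V$, and $(1+\omega^2)P_\epsilon^\zeta\in[A/4,A]$. Only the covariances between $y$ and $x$ depend on $\zeta$.

The joint spectra are uniformly positive definite on $|\omega|\le\pi/\min_iT_i$, and $|U_i|\ge2/\pi$ on $|\omega|\le\pi/T_i$. Parseval's identity therefore gives $\Sigma^\zeta\succeq cI$. It follows that the Kullback–Leibler divergence between two of these laws is at most $C\|\Sigma^\zeta-\Sigma^{\zeta'}\|_{\rm F}^2$.

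Changing one coordinate of $\zeta$ changes $\bar\rho_{0j}$ by a function $g$ with

$$|\hat g(\omega)|\le C\eta K^{-s-1}\frac{|\hat\psi(\omega/K)|}{(1+|\omega|)^{2\nu+\gamma+2}}\le C\eta K^{-S-3}|\hat\chi(\omega/K)|.$$

Hence $\|g\|^2\le C\eta^2K^{-2S-5}$ and $V(g^2)\le2\|g\|\|g'\|\le C\eta^2K^{-2S-4}$. By (12), the divergence between neighbouring models is at most

$$C\eta^2nK^{-2S-5}(1+Kn^{-2/3})\le C\eta^2 .$$

We take $\eta$ small enough that this is at most $1/2$.

For any estimate $\hat B$, let $v$ be the inverse transform of $(1+\iota\omega)^\gamma(\hat B_1-B^\zeta_1)$. By (1), the excess error is at least a constant times the squared Sobolev norm of $v$ of order $-(\nu+\gamma)$. The $\psi_k$ have disjoint supports, so the squared Sobolev norm of $\sum_k\alpha_k\psi_k$ of order $\nu+\gamma$ is at most $CK^{2(\nu+\gamma)-1}|\alpha|^2$. By duality,

$$L(\hat B)-L(B^\zeta)\ge cK^{1-2(\nu+\gamma)}\sum_k|\langle v,\psi_k\rangle|^2 .$$

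For fixed $\hat B$, the quantity $\langle v,\psi_k\rangle$ depends on $\zeta$ only through $\zeta_k$, and its two values differ by $\eta K^{-s-1}\|\psi\|^2$. Assouad's lemma [18, Ch. 2] now bounds the maximal risk below by

$$cK^{1-2(\nu+\gamma)}\cdot K\cdot K^{-2s-2}=cK^{-2\sigma}\asymp r_n .$$

All these models have the same $F$, so knowing it does not help. ∎

### IVd Proof of Theorem 4

Take a strict model in $\mathcal V$, and multiply the inverse transforms of $H$ and $G$ by a smooth, slowly varying even cutoff. This gives a strict $(H,G)\in\mathcal V$ whose inverse transforms are supported in some interval $[-M,M]$.

Let $\chi$ range over the real smooth functions supported in $((d+1)M,(d+1)M+1)$. Put $X=(1+\omega^2)^\nu\hat\chi$, and let $e_j$ be the $j$th coordinate row. We construct two models in each of two cases.

*Case 1: $T_0/T_j$ is rational.* Compare $(H,G)$ with

$$\big(H+(1+\iota\omega)^\gamma X\,e_j\operatorname{adj}G,\ \ G\big).$$

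The feature spectra agree. The rows $BF$ differ by $\hat\chi\,(\det G)\,e_j$, so among the cross-spectra only $P_{0j}$ changes.

*Case 2: $T_i/T_j$ is rational, with $i,j\ge1$.* Put

$$w=\bar H_je_i-\bar H_ie_j,\qquad E=X(\det G)\,e_i^\top w+\bar X(\det G)\,w^*e_i .$$

The matrix $E$ is Hermitian. Since $Hw^*=0$, we have $HE=X(\det G)H_iw$. Compare

$$(H,\ G+E)\qquad\text{with}\qquad\big(H+XH_i\,w\operatorname{adj}G,\ \ G\big).$$

The rows $BF$ agree. The feature spectra differ by $(1+\omega^2)^{-\nu}E$, which involves only the entries $(i,i)$, $(i,j)$ and $(j,i)$.

In both cases the perturbations are transforms of real, smooth, compactly supported functions. The perturbation of $H$ is causal because of where $\chi$ is supported. It is nonzero whenever $\chi\ne0$.

Apart from $\bar\rho_{00}$, each function $\bar\rho$ that changes belongs to a pair of equal or commensurate periods. So (2) evaluates it only on a discrete set of lags. The change is linear in $\chi$ and supported in a compact set that does not depend on $\chi$. Equality of all these moments therefore imposes finitely many linear conditions on $\chi$.

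Choose a nonzero solution, and scale it down so that both models lie in $\mathcal V$. Adjust the noise as in (15), so that the two spectra of $y$ also agree. The two Gaussian laws of the aggregates are then identical. The responses differ, so (1) and the triangle inequality give a positive lower bound on $R_n(\mathcal V)$ that does not depend on $n$. ∎

## V Discussion: Role of the Assumptions

Identification rests on three steps. Incommensurate periods reveal the cross-spectra at all frequencies. Causality reduces the unknown diagonal entries of $F$ that matter to countably many finite-dimensional families. The aliased spectra then supply infinitely many equations, and these generically leave one solution.

Theorem 4 shows that the first step needs its assumption, and Theorem 2 shows that the third can fail for exceptional spectra. Causality is needed as well. For any model in $\Theta$, add a small multiple of the function $\omega^2\hat g$ from (9) to $F_{11}$, and call the result $F'$. By Wiener's lemma, $B'=BF(F')^{-1}$ is the transform of a finite two-sided measure. It differs from $B$ and gives an equivalent pair.

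The results have three limitations. The constant in Theorem 3(a) depends on the compact set and on the periods, and we give no explicit bound for it. The estimator establishes the rate but is not claimed to be computationally efficient. Finally, the argument uses the direction of time, so it does not cover purely spatial aggregation.
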